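\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\PC}{{\cal P}}
\newcommand{\fh}{\hat f}
\newcommand{\kh}{\hat\kappa}
\newcommand{\kb}{\bar\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\pf}[1][Proof]{\noindent{\em #1.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{False Change Points in Function Estimation:\\
The Cost of Controlling Their Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ is estimated from $N$ equispaced measurements in Gaussian
noise of known variance $\sigma^2$. The sign changes of the $\ell$th
derivative of the estimate (extrema for $\ell=1$, inflection points for
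$\ell=2$) are treated as discoveries. A discovery is false unless it can be
paired with its own sign change of $f^{(\ell)}$, located in the two adjoining
regions of the estimate or at most $r$ regions further away. On a Sobolev
ball of integer order $m>\ell$, the minimax mean integrated square error
subject to a false discovery rate of $q$ is shown to have the exact order
$$\left[\frac1N\left(1+\frac{\ln(1/q)}{r+1}\right)\right]^{2m/(2m+1)} .$$
This holds for $\exp(-N^{1/(2m+1)})\le q\le1/2$, for every $r\ge0$ when
$\ell\le2$, and for $r$ above a constant depending on $\ell$ when $\ell\ge3$.
A fixed false discovery rate therefore costs no logarithmic factor. For fixed
$r$, a bounded expected number of false change points does cost one. The
upper bound is attained by a randomized two-stage estimator which adapts to
the radius of the ball and to $m$, up to a preset maximum. Its false discovery
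rate is at most $q$ for every $N$ and every $f\in C^\ell$ with
$\|f'\|_2\le\sigma\sqrt N$.
\end{abstract}

\section{Introduction}

Anyone who looks at a fitted curve reads its bumps and bends as findings.
A good estimate, $\fh$, should therefore be close to the unknown function,
$f$, and most of the features it displays should be present in $f$, near the
places where they are displayed. We determine how far these two demands
conflict. The features we consider are the $\ell$-change points, that is, the
sign changes of the $\ell$th derivative.

Smoothers tuned for the mean integrated square error (MISE) can produce
extra change points \cite{MMF,Riedel}. Riedel \cite{Riedel} proposed a
two-stage estimator which attains the optimal rate at a fixed function with
finitely many simple change points. His proof rules out false change points
only in small neighborhoods of those found in the first stage. He expected
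that artificial wiggles can be suppressed with no loss of MISE.

Several other lines of work bear on the question. Mammen \cite{Mammen}
studied least squares with a given number of change points. Donoho
\cite{Donoho} showed that such numbers admit only one-sided inference.
Davies, Kovac and Meise \cite{DK,DKM} minimize the number of extrema or
inflection points over a confidence region. Their convergence rates contain
powers of $\ln N$, and their location rates are for a fixed $f$. Multiscale
tests \cite{CM,DS,SMD} locate features with simultaneous confidence, but
they do not supply a rate optimal curve having just those features. The
segmentation estimators of \cite{LGM} are minimax up to logarithms for
smoothness at most one, and their large features can be certified. The false
discovery rate (FDR) of Benjamini and Hochberg \cite{BH} has been used for
the coefficients of a sparse vector \cite{ABDJ}, for peaks on a flat
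background \cite{SGA}, and for the jumps of a step function \cite{LMS}.

In this article, we find the minimax MISE on Sobolev balls, up to constants,
when the FDR of the estimate's own change points is at most $q$. We assume an
equispaced design and Gaussian noise of known variance. For extrema or for
inflection points, each to be confirmed in its two adjoining regions, the
answer is
$$\left(\ln(1/q)/N\right)^{2m/(2m+1)} ,$$
where $m>\ell$ is the Sobolev order and
$\exp(-N^{1/(2m+1)})\le q\le 1/2$. The same answer holds for every $\ell$ if
the confirming change point may lie a bounded number of regions away. We also
find how the cost falls as this tolerance grows. Thus, at the level of
minimax rates, Riedel's expectation is correct for the {\em proportion} of
false change points. It is incorrect for their {\em number}, when they must
be confirmed within a fixed range.

The obstacle is that the FDR must be controlled without knowing the
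smoothness of $f$. No narrow confidence band for $f$ is then available
\cite{GW}. We show that any smooth pilot estimate lies near a second
function, the {\em shadow} of $f$, all of whose features are features of $f$.
The distance from the pilot to the shadow is governed by a few linear
functionals of $f$, and these can be estimated. Covering a simpler surrogate
in place of $f$ is an idea of Genovese and Wasserman \cite{GW}. Their
surrogates are linear projections, while ours is built to inherit the signs
of $f^{(\ell)}$.

In Section \ref{Main}, we state the main theorem and prove the lower bound.
In Section \ref{Shadow}, we introduce the shadow. Section \ref{Any} gives a
two-stage estimator for arbitrary $\ell$, and Section \ref{Low} gives one with
the sharpest localization for $\ell\le2$. In Section \ref{Adapt}, we choose
the pilot and complete the proof. Section \ref{Ext} lists open questions.
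Three deterministic lemmas are proved in the appendices.

\section{Expected error under a false discovery constraint}\label{Main}

Fix an integer $\ell\ge1$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$
and $\|\cdot\|_I$ for that of $L_2(I)$.

\medskip\noindent
{\bf Assumption A} {\em The data are $y_i=f(i/N)+\sigma\xi_i$,
$i=1,\ldots,N$, where the $\xi_i$ are independent standard normal variables
and $\sigma>0$ is known. The function $f$ is in $C^\ell[0,1]$, and
$\|f'\|\le\sigma\sqrt N$.}
\medskip

The last condition only controls the discretization error. It places no limit
on the number or the spacing of the change points.

Suppose that the distributional derivative $g^{(\ell)}$ is a finite signed
measure on $(0,1)$. For an interval $I$, let $K(g;I)$ be the supremum of the
$k$ for which $g^{(\ell)}$ gives masses of strictly alternating sign to some
subintervals $I_0<\cdots<I_k$ of $I$. We put $K(g;I)=0$ if the measure
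vanishes on $I$, and $K(g)=K(g;(0,1))$. If $I$ is split into two disjoint
intervals $I'$ and $I''$, then
\begin{equation}\label{add}
0\le K(g;I)-K(g;I')-K(g;I'')\le1 .
\end{equation}
Estimators may be randomized. They take values in the class $\PC$ of
piecewise $\ell$-convex functions, those with $K(g)<\infty$.

A {\em region} of $g\in\PC$ is a maximal interval on which $g^{(\ell)}$ is a
nonzero measure of one sign. If $K=K(g)\ge1$, there are $K+1$ regions,
$R_0,\ldots,R_K$. They alternate in sign and cover $(0,1)$. Consecutive regions
may overlap where $g^{(\ell)}$ vanishes. The $k$th change point is the passage
from $R_{k-1}$ to $R_k$.

\medskip\noindent
{\bf Definition} {\em Let $r\in\{0,1,\ldots,\infty\}$ and
$U_k=\bigcup\{R_i: k-1-r\le i\le k+r,\ 0\le i\le K\}$. A pair $u<v$ in $U_k$
confirms the $k$th change point if $f^{(\ell)}(u)f^{(\ell)}(v)<0$. The number
of false change points at range $r$, $V_r(g,f)$, is $K(g)$ minus the largest
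number of change points which can be confirmed by pairs with disjoint
intervals $(u,v)$. The false discovery proportion is
$\FDP_r=V_r/\max\{K(g),1\}$, and the FDR is its expectation.}
\medskip

For $\ell=1$ and $r=0$, an extremum of $g$ needs its own extremum of $f$
within the two monotone stretches of $g$ which meet there. Using the
neighboring discoveries to set the tolerance follows \cite{LMS}. The number
$V_r$ does not increase with $r$, and
\begin{equation}\label{count}
V_r(g,f)\ \ge\ V_\infty(g,f)=(K(g)-K(f))_+ .
\end{equation}

Let $\Sigma(m,L)=\{f\in W_{m,2}:\|f\|^2+\|f^{(m)}\|^2\le L^2\}$, and set
$$D=N^{1/(2m+1)},\qquad \lambda=1+\frac{\ln(1/q)}{r+1} .$$

\begin{thm}[Cost of FDR control]\label{main}
There are integers $r_0(\ell)$, with $r_0(1)=r_0(2)=0$, for which the
following holds. Let $\ell<m\le\bar m$ be integers, $L>0$ and $0<q\le1/2$.
The positive constants $c,C,N_0$ depend only on $\ell,\bar m,L,\sigma$.

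(a) For each $r\ge r_0(\ell)$, there is an estimator $\fh$, depending on
$\ell,\bar m,\sigma,q,r$ but not on $m$ or $L$, such that $\E[\FDP_r]\le q$
whenever Assumption A holds. If $N\ge N_0$ and $q\ge e^{-D}$, then
$$\sup_{f\in\Sigma(m,L)}\E\|\fh-f\|^2\le C(\lambda/N)^{2m/(2m+1)} .$$

(b) Let $r\ge0$, $N\ge N_0$ and $q\ge e^{-D}$. Every estimator with
$\E[\FDP_r]\le q$ for all $f\in\Sigma(m,L)$ satisfies
$$\sup_{f\in\Sigma(m,L)}\E\|\fh-f\|^2\ge c(\lambda/N)^{2m/(2m+1)} .$$
\end{thm}

\begin{cor}\label{cor}
(a) Under Assumption A, the estimator of Theorem \ref{main}(a) satisfies
$\Prob(V_r>0)\le(K(f)+1)q$.

(b) Let $r\ge r_0(\ell)$ and $1/N\le\nu\le D/2$, with $N$ large. Among
estimators with $\E V_r\le\nu$ throughout $\Sigma(m,L)$, the minimax MISE has
the exact order $[N^{-1}(1+\ln(D/\nu)/(r+1))]^{2m/(2m+1)}$.
\end{cor}

Part (a) of the corollary covers the setting of \cite{Riedel}: if $f$ has few
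change points, a false one is unlikely anywhere in the interval. Part (b)
explains our choice of the FDR. For fixed $r$, every estimator with the usual
minimax rate has, at some function in the ball, an expected number of false
change points of order at least $D$.

\medskip
\pf[Proof of Theorem \ref{main}(b)]
Without any constraint, the minimax MISE on $\Sigma(m,L)$ is at least
$cN^{-2m/(2m+1)}$ \cite[Sec.~2.6]{Tsybakov}. We may therefore assume that
$\lambda\ge\lambda_0$ for a large constant $\lambda_0\ge2$. Then $r$ is finite
and $q\le e^{1-\lambda}$.

Put $b=8(r+1)$, so that $b=8\ln(1/q)/(\lambda-1)\le16D/\lambda$. Let $n$ be
the least multiple of $b$ with $n\ge C_*(N/\lambda)^{1/(2m+1)}$, where $C_*$ is
a large constant. Then $n\le(C_*+16)(N/\lambda)^{1/(2m+1)}$. Divide $[0,1]$
into $n$ equal intervals and group them into blocks $B$ of $b$ intervals.
Let $\psi(t)=t^{m+1}(1-t)^{m+1}$. Let $\Delta_B$ consist of a copy of
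$\alpha\psi$ on each interval of $B$, with the argument rescaled, and let it
vanish elsewhere. With $\alpha$ a small multiple of $n^{-m}$, all the functions
$f_\omega=\sum_B\omega_B\Delta_B$, $\omega_B\in\{0,1\}$, are in $\Sigma(m,L)$.
They satisfy $K(f_\omega)\le Cn$. For $C_*$ large,
\begin{equation}\label{KL}
\sigma^{-2}\sum_i\Delta_B(i/N)^2\le CbNn^{-2m-1}\le\tfrac12\ln(1/q) .
\end{equation}

Take the $\omega_B$ to be independent fair bits. Let ${\cal E}_B$ be the event
that $\fh^{(\ell)}$ changes sign within each of at least $b/2$ of the intervals
of $B$. For $i=0,1$, let $p_i$ be the average over $B$ of
$\Prob({\cal E}_B\mid\omega_B=i)$.

The derivative $\psi^{(\ell)}$ takes both signs. Integration by parts against
two nonnegative test functions gives $c_0>0$ such that $\|g-\psi\|<c_0$ implies
$K(g)\ge1$. If $\omega_B=1$ and ${\cal E}_B$ fails, the square error on $B$ is
therefore at least $bc_0^2\alpha^2/(2n)$. The Bayes risk is at least
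$(1-p_1)c_0^2\alpha^2/4$, and it remains to prove that $p_1\le1/2$.

Suppose that $p_1>1/2$. By (\ref{KL}), the likelihood ratio for switching one
bit from 0 to 1 has second moment at most $q^{-1/2}$. The Cauchy--Schwarz and
Jensen inequalities give $p_0\ge q^{1/2}p_1^2\ge q^{1/2}/4$. On ${\cal E}_B$,
we have $K(\fh;B)\ge4r+4$, so at least $4r+3$ consecutive regions of $\fh$ lie
inside $B$. Hence at least $2r+2=b/4$ of the sets $U_k$ lie inside $B$. If
$\omega_B=0$, these change points cannot be confirmed. Thus
$V'=(b/4)\,\#\{B:\omega_B=0,\ {\cal E}_B\mbox{ occurs}\}$ satisfies
\begin{equation}\label{EV}
V'\le\min\{V_r,n\},\qquad \E V'=np_0/8\ge nq^{1/2}/32 .
\end{equation}
By (\ref{count}), $\FDP_r\ge V_r/(V_r+Cn)\ge V'/((C+1)n)$. The FDR is then at
least $cq^{1/2}$ at some $f_\omega$. This exceeds $q$ when $\lambda_0$ is
large, a contradiction.
\eop

\section{Shadowing the unknown function}\label{Shadow}

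In Sections \ref{Shadow}--\ref{Low}, constants depend only on $\ell$ unless
stated otherwise. Set
$$\eps=\sigma\sqrt{2/N},\qquad a=\eps\sqrt\lambda .$$

We first split the data in a standard way \cite{Nemirovski}. Let
$f_N=f(i/N)$ on $((i-1)/N,i/N]$. Joining the partial sums of the $y_i/N$ by
independent Brownian bridges gives a white noise model with drift $f_N$ and
noise level $\sigma/\sqrt N$. Adding and subtracting an independent copy of
the noise gives two independent processes, $Y'$ and $Y''$, with drift $f_N$ and
noise level $\eps$. By Assumption A,
\begin{equation}\label{disc}
\|f_N-f\|\le\|f'\|/N\le\eps .
\end{equation}
For an orthogonal projection $P$ whose range has a finite orthonormal basis
$\{\phi_k\}$, we write $PY=\sum_k\phi_k\int\phi_k\,dY$.

The first stage computes any pilot estimate $F\in C^\ell[0,1]$ from $Y'$.
Until Section \ref{Adapt}, all expectations are conditional on $F$.

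The pilot determines a stopping time partition of Calder\'on--Zygmund type.
For a dyadic interval $J$, let $J^*$ be the closed concentric interval of
three times its length, intersected with $[0,1]$. Define
$$S(J)=|J|^{\ell+1/2}\max_{J^*}|F^{(\ell)}| .$$
Call $J$ {\em admissible} if $S(J)\le a$ or
$\max_{J^*}|F^{(\ell)}|\le2\min_{J^*}|F^{(\ell)}|$. All sufficiently short
intervals are admissible. The maximal admissible dyadic intervals,
$J_1<\cdots<J_M$, are the {\em cells}. Their endpoints, $0=s_0<\cdots<s_M=1$,
are the {\em nodes}. With $h_j=|J_j|$ and $S_j=S(J_j)$, we have
\begin{equation}\label{nbr}
h_j/2\le h_{j\pm1}\le2h_j,\qquad S_{j\pm1}\le C(S_j+a) .
\end{equation}
Indeed, a neighbor of length at most $h_j/4$ would have a parent $I$ with
$I^*\subset J_j^*$, and $I$ would be admissible. For the second bound, a
neighbor either has $S\le a$, or on its enlargement $|F^{(\ell)}|$ is at most
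twice its value at the common node.

Cells on which $F^{(\ell)}$ is large need little protection from noise.
Accordingly, we define the weights
$$w_j=\min\{1,a^2/S_j^2\},\qquad W=1+\sum_jw_j ,$$
and write $w(I)$ for the total weight of the cells in $I$.

\begin{lemma}[Effective number of cells]\label{cells}
If $m>\ell$ and $F\in W_{m,1}$, then
$W\le C_m\,[1+(\|F^{(m)}\|_{L_1}/a)^{2/(2m+1)}]$, where $C_m$ depends only on
$m$.
\end{lemma}

The proof is given in Appendix \ref{AppA}. The next lemma is our main tool.

\begin{lemma}[Shadow]\label{shadow}
There are constants $\gamma\in(0,1/4)$ and $C_0$, and orthogonal projections
$P_j$ onto subspaces of $L_2(J_j)$ of dimension at most $C_0$, determined by
the $J_j$, with the following property. Let $f\in C^\ell[0,1]$ and
$\rho_j=\|P_j(f-F)\|$. Call $J_j$ firm if $S_j>a$ and $\rho_j\le4\gamma S_j$,
and call it a core cell if it and its neighbors are firm. Put $\kappa_j=0$ for
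firm cells and $\kappa_j=a+\rho_j$ for the others. Then there is $f^*\in\PC$
such that:

(i) On a core cell, $f^*=F$, $F^{(\ell)}$ does not vanish, and $f^{(\ell)}$ has
the sign of $F^{(\ell)}$ at some interior point.

(ii) Elsewhere, $f^{*(\ell)}$ consists of at most $2\ell$ atoms per cell. No
atom is at a node, and $f^{(\ell)}$ has the strict sign of each atom at its
location.

(iii) $|f^*-F|\le C_0h_j^{-1/2}\sum_{|i-j|\le1}\kappa_i$ on the closure of
$J_j$.
\end{lemma}

The proof is given in Appendix \ref{AppB}. The estimators never compute
$f^*$. The {\em witness} of an atom is its location, and the witness of a core
cell is a fixed point as in (i). The witnesses occur in the same order as the
atoms and core cells, so
\begin{equation}\label{sub}
K(f^*;I)\le K(f;I)\quad\mbox{for every interval $I$ made up of cells.}
\end{equation}

Let $F^*$ be the shadow of $F$ itself, for which $\kappa_j=a\one\{S_j\le a\}$.
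Each cell outside its core has weight one or adjoins a cell of weight one.
Moreover, $F^{(\ell)}$ keeps its sign along consecutive core cells. Hence
\begin{equation}\label{ref}
K(F^*;I)\le C_1(w(I)+1)\quad\mbox{for the same intervals $I$.}
\end{equation}

We estimate $\kappa_j$ from $Y''$. Let $\hat\rho_j=\|P_jY''-P_jF\|$ and
$z_j=\|P_jY''-P_jf\|$, so that $|\hat\rho_j-\rho_j|\le z_j$. Define
$$\kh_j=a\one\{S_j\le a\}+\hat\rho_j\one\{\hat\rho_j>2\gamma S_j\},\qquad
u_j=z_j\one\{z_j>\gamma S_j\} .$$
Then
\begin{equation}\label{kap}
\kappa_j\le C(\kh_j+u_j),\qquad \kh_j\le a\one\{S_j\le a\}+2\rho_j+2u_j .
\end{equation}
For the first bound, if $\rho_j>4\gamma S_j$, then
$\max\{\hat\rho_j,z_j\}\ge\rho_j/2>2\gamma S_j$, so $\rho_j\le2(\kh_j+u_j)$. In
this case either $a\le\kh_j$ or $a<S_j<\rho_j/(4\gamma)$. If
$\rho_j\le4\gamma S_j$, then $\kappa_j\le2a\one\{S_j\le a\}$. For the second
bound, $\hat\rho_j>2\gamma S_j$ implies
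$\max\{\rho_j,z_j\}\ge\hat\rho_j/2>\gamma S_j$.

The $u_j$ are independent. By (\ref{disc}), $z_j\le\eps(1+\chi_j)$, where
$\chi_j^2$ is chi-square with at most $C_0$ degrees of freedom. Thus
$\E\exp(z_j^2/8\eps^2)\le C$. Since $a\ge\eps$,
\begin{equation}\label{mgf}
\E\left[e^{u_j^2/16\eps^2}\one\{u_j>0\}\right]
\le Ce^{-\gamma^2S_j^2/16\eps^2}\le Cw_j .
\end{equation}
In particular, $\E u_j^2\le C\eps^2w_j$. As $\sum\rho_j^2\le\|F-f\|^2$,
\begin{equation}\label{sumk}
\E\sum_j\kh_j^2\le C\left(\|F-f\|^2+a^2W\right) .
\end{equation}

The next two sections construct second-stage estimators for which
\begin{equation}\label{goal}
\begin{gathered}
\E[\FDP_r]\le q,\qquad K(\fh)\le C_1W,\\
\E\|\fh-f\|^2\le C\left(\|F-f\|^2+a^2W+\eps^2\ln(1/q)\right).
\end{gathered}
\end{equation}
The FDR bound holds however poor the pilot may be.

\section{Two-stage estimators of arbitrary order}\label{Any}

We minimize the number of change points subject to an error budget on each of
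a set of blocks. This step is in the spirit of \cite{DKM}. We then merge
blocks until their number is proportional to the number of change points
which remain.

For an interval $B$ made up of cells, let $B^+$ be the index set of these cells
and their neighbors. By Lemma \ref{shadow}(iii) and (\ref{kap}), there is a
constant $C_2$ with
\begin{equation}\label{blk}
\|f^*-F\|_B^2\le C_2\sum_{j\in B^+}(\kh_j^2+u_j^2),\qquad
\|F^*-F\|_B^2\le C_2\sum_{j\in B^+}\kh_j^2 .
\end{equation}
Fix an integer $C_3\ge\max\{3C_1,2\ell+4\}$ and put $r_1=4C_3$. For $r\ge r_1$,
set
$$\beta=\min\{\lfloor r/r_1\rfloor,\lceil W\rceil\},\qquad b=C_3\beta,\qquad
x=\ln(132\,b/q) .$$
Group the cells from left to right, closing a block as soon as its weight
reaches $\beta$. This gives $n_0\le3W/\beta$ initial blocks, each of weight less
than $\beta+1$. Blocks are taken closed on the left and open on the right. With
a constant $C_4$ to be chosen, give each initial block the budget
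$$T(B)=C_2\Big[\sum_{j\in B^+}\kh_j^2+16\eps^2(C_4\beta+x)\Big] .$$
We say that $g$ {\em fits} $B$ if $\|g-F\|_B^2<T(B)$. With $n$ the current
number of blocks, the procedure is:

\begin{enumerate}
\item Among the $g\in\PC$ which fit every block, choose one minimizing $K(g)$.
\item If no two adjacent blocks satisfy $K(g;B\cup B')\le b$, return $\fh=g$.
\item Otherwise, merge the first such pair and add their budgets. Increase
each of the $n-1$ budgets by $16C_2\eps^2\ln(n/(n-1))$, and go to Step 1.
\end{enumerate}

Step 1 is always feasible, since $F^*$ fits the initial blocks and hence all
later ones. The constraints are open in $L_2$. A measurable choice can thus be
made from a countable list containing a dense subset of each class
$\{K\le k\}$.

\begin{thm}[FDR control for every $\ell$]\label{anythm}
Under Assumption A, for $r\ge r_1$ and $0<q\le1/2$, this estimator satisfies
(\ref{goal}).
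\end{thm}

Let $\partial(I)\in\{0,1,2\}$ be the number of endpoints of an interval $I$
other than 0 and 1. The following lemma, proved in Appendix \ref{AppA}, turns
local counts into confirmations.

\begin{lemma}[Matching]\label{match}
Let $g\in\PC$, $f\in C^\ell[0,1]$ and $r<\infty$, and let $X$ be a finite
nonnegative measure on $(0,1)$. If
$K(g;I)\le K(f;I)+r\,\partial(I)+X(I)$ for every interval $I$, then
$V_r(g,f)\le(2r+3)X((0,1))$.
\end{lemma}

\pf[Proof of Theorem \ref{anythm}]
Clearly $K(\fh)\le K(F^*)\le C_1W$. From now on, blocks, budgets and $n$ refer
to the final partition.

{\em Splicing.} Let $I$ be an interval made up of blocks, and let $g\in\PC$ fit
all of them. We claim that
\begin{equation}\label{splice}
K(\fh;I)\le K(g;I)+(\ell+1)\partial(I) .
\end{equation}
Replace $\fh$ by $g$ on $I$. At each endpoint other than 0 and 1, join the two
functions over an interval of length $\eta$ inside $I$. Use the Hermite
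polynomial of degree at most $2\ell-1$ which matches the left-hand derivatives
of order less than $\ell$. This polynomial stays bounded as $\eta\to0$, so the
new function fits every block for small $\eta$. Each join contributes at most
$\ell-1$ sign changes of its own and two at its ends. The claim follows from
(\ref{add}) and the minimality of $K(\fh)$.

Every block $B$ is fitted by some $g$ with $K(g;B)\le b$. For an initial
block take $F^*$, by (\ref{ref}), and for a merged block take the function
which caused the merger. By (\ref{splice}), $K(\fh;B)\le b+2\ell+2\le2b-2$.

{\em Counting false change points.} Call a block {\em bad} if $f^*$ does not
fit it, and let $n_{\rm bad}$ be the number of bad blocks. Let $X_0$ put a unit
mass at an interior point of each. Split an arbitrary interval $I$ into
incomplete blocks, bad blocks and maximal runs of other blocks. There are
$k\le\partial(I)+X_0(I)$ pieces of the first two kinds. There are at most $2k$
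junctions between pieces, and the runs have at most $2k+\partial(I)$ endpoints
in $(0,1)$. On each run, apply (\ref{splice}) with $g=f^*$, and then
(\ref{sub}). This gives
\begin{align*}
K(\fh;I)&\le K(f;I)+(\ell+1)(2k+\partial(I))+k(2b-2)+2k\\
&\le K(f;I)+4b\,\partial(I)+4bX_0(I) .
\end{align*}
Since $4b\le r$, Lemma \ref{match} yields
$V_r\le4b(8b+3)n_{\rm bad}\le44b^2n_{\rm bad}$. If $n\ge2$, the stopping rule
gives $K(\fh)\ge b\lfloor n/2\rfloor\ge bn/3$. If $n=1$, then
$\FDP_r\le n_{\rm bad}$. In both cases,
\begin{equation}\label{fdp}
\FDP_r\le132\,b\,n_{\rm bad}/n .
\end{equation}

{\em The FDR.} For a union $B$ of $k$ consecutive initial blocks, let
$$G_B=\exp\Big(\sum_{j\in B^+}\frac{u_j^2}{16\eps^2}-C_4\beta k\Big) .$$
By (\ref{mgf}) and independence,
$\E G_B\le\exp(C[k(\beta+1)+2]-C_4\beta k)$. Choose $C_4$ so that this is at
most $2^{-k}$. The sum $G$ of the $G_B$ over all such unions then has
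$\E G\le n_0$. If $B$ is a final block, its budget satisfies
$$T(B)\ge C_2\Big[\sum_{j\in B^+}\kh_j^2+
16\eps^2\big(C_4\beta k+x+\ln(n_0/n)\big)\Big] .$$
By (\ref{blk}), a bad block has $G_B\ge e^xn_0/n$. Therefore
$n_{\rm bad}/n\le e^{-x}G/n_0$. The random $n$ has cancelled, as in the
analysis of FDR procedures based on e-values \cite{WR}. Now (\ref{fdp}) gives
$\E[\FDP_r]\le132\,b\,e^{-x}=q$.

{\em The error.} Each merger raises the total budget by at most $16C_2\eps^2$.
Thus
$$\|\fh-F\|^2\le\sum_BT(B)\le C\sum_j\kh_j^2+C\eps^2n_0(\beta+\ln(1/q)) .$$
We have $n_0\beta\le3W$. If $\beta=\lceil W\rceil$, then $n_0=1$. Otherwise
$\beta\ge(r+1)/(2r_1)$, and $n_0\ln(1/q)\le CW\lambda$. Together with
(\ref{sumk}), this proves the error bound.
\eop

\section{Extrema and inflection points at range zero}\label{Low}

In this section, $\ell\in\{1,2\}$ and $r<r_1$. A {\em polygon} is a continuous
function which is linear on each cell. The next lemma is a version of the
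contact property of the taut string \cite{DK}. It shows that all the change
points of a suitable polygon are forced by a proportional number of nodes.

\begin{lemma}\label{poly}
Let a nonempty compact interval of allowed values be given at each node. There
is a polygon $g$ with allowed values which has the following property if
$K=K(g)\ge1$. There are sets $Z_0,\ldots,Z_{K+1}$ of one or two nodes, which can
intersect only when consecutive. Let $\varphi\in\PC$, with no atom of
$\varphi^{(\ell)}$ at a node. For those $k$ for which $\varphi$ has allowed
values on $Z_k$, one can choose points $\tau_k$, increasing in $k$, such that
whenever $\tau_k$ and $\tau_{k+1}$ are both defined, $(\tau_k,\tau_{k+1})$ lies
in the region $R_k$ of $g$ and its $\varphi^{(\ell)}$-mass has the strict sign
of $R_k$.
\end{lemma}

\pf
Consider the sequence of node values of $g$ if $\ell=1$, and the sequence of
slopes $d_1,\ldots,d_M$ if $\ell=2$. A {\em plateau} is a maximal run of equal
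terms which is above all adjacent terms (high) or below them (low). There are
$K+2$ plateaus, alternately high and low. The region $R_k$ extends from the
start of plateau $k$ to the end of plateau $k+1$. It suffices to find $\tau_k$
in plateau $k$, not an atom of $\varphi^{(\ell)}$, with
$\varphi^{(\ell-1)}(\tau_k)\ge g^{(\ell-1)}(\tau_k)$ if the plateau is high and
the reverse inequality if it is low.

For $\ell=1$, let $g$ minimize $\sum_i(g(s_i)-g(s_{i-1}))^2$. A high plateau
contains a node at its lower limit, since otherwise the plateau could be
lowered. Likewise, a low plateau contains a node at its upper limit. Take this
node for $Z_k$ and for $\tau_k$.

For $\ell=2$, let $g$ minimize $\sum_i|d_{i+1}-d_i|$ and, subject to that,
$\sum_ih_id_i^2$. If $d_i<d_{i+1}$, raising $g(s_i)$ slightly does not increase
the first sum and decreases the second. Hence convex kinks are at upper limits,
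and similarly concave kinks are at lower limits. An interior high plateau thus
starts at an upper limit and ends at a lower limit. Take these two nodes for
$Z_k$. The mean of $\varphi'$ between them is at least the slope of $g$, which
gives $\tau_k$. A high first plateau ends at a lower limit. One of its earlier
nodes is at an upper limit, since otherwise rotating it about its right end
would reduce the first sum. We use these two nodes in the same way. Low plateaus
and the last plateau are symmetric.
\eop

The second stage runs in rounds. In each round, it relaxes the bounds near
the nodes which force the current change points. It then reports one round at
random. A noisy cell can be responsible for a false change point only a limited
number of times, so few rounds are contaminated. The bookkeeping resembles
iterative reweighting in linear programming \cite{Clarkson}.

Each cell has a counter $c_j$, initially zero. Let $A\ge1$ be a constant to be
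chosen. By (\ref{kap}), we can fix $C_5\ge C_0$ with
$C_0\kappa_j\le C_5(\kh_j+u_j)$. Round $t$ consists of three steps.

\begin{enumerate}
\item Put $v_j=(A^2a^2+\eps^2c_j)^{1/2}$ and
$\kb_j=\kh_j+v_j\one\{v_j>\gamma S_j\}$. At $s_i$, allow the values within
$\delta_i=C_5h_{\max(i,1)}^{-1/2}\sum_{|j-i|\le2}\kb_j$ of $F(s_i)$.
\item Compute the polygon $g_t$ of Lemma \ref{poly}, breaking ties by the least
$\sum_i g_t(s_i)^2$. Let $K_t=K(g_t)$. Form $\fh_t$ by replacing $g_t$ with $F$
on each cell $J_j$ for which $\kb_i=0$ whenever $|i-j|\le4$.
\item If $K_t\ge1$, add one to $c_j$ for every $j$ such that $|j-i|\le2$ for
some $s_i\in\bigcup_kZ_k$.
\end{enumerate}

Assign to round $t$ a duration of $\max\{K_t,1\}$. Draw a time uniformly from
$(0,W)$, independently of the data, and return the $\fh_t$ of the round then in
progress. At most $\lceil W\rceil$ rounds are needed. Each requires only linear
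and convex quadratic programming.

\begin{thm}[FDR control at range zero]\label{lowthm}
Under Assumption A, for $\ell\le2$, $r<r_1$ and $0<q\le1/2$, this estimator
has $\E[\FDP_0]\le q$ and satisfies (\ref{goal}).
\end{thm}

\pf
{\em The regions.} If $J_j$ is replaced in Step 2, then $F^{(\ell)}$ has one
strict sign on $J_j$ and its neighbors, and $g_t$ interpolates $F$ at their
endpoints. For $\ell=1$, a strictly monotone chord is replaced by a strictly
monotone arc. For $\ell=2$ and, say, $F''>0$, the polygon has strictly convex
kinks at those ends of $J_j$ which lie in $(0,1)$. Each remains strictly convex
unless both adjoining cells are replaced. Thus $\fh_t$ and $g_t$ have the same
change points and the same sets $U_k$. The function $F^*$ has allowed values at
every node, so Lemma \ref{poly} gives $K_t\le K(F^*)\le C_1W$.

{\em The FDR.} Call $j$ {\em exposed} in a round if $u_j>v_j$. If $j$ is not
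exposed, then $\kh_j+u_j\le\kb_j$, because $u_j>0$ forces $v_j>\gamma S_j$. By
Lemma \ref{shadow}(iii), $f^*(s_i)$ is an allowed value unless some $j$ with
$|j-i|\le2$ is exposed.

Apply Lemma \ref{poly} with $\varphi=f^*$. If $\tau_k$ and $\tau_{k+1}$ are
defined, then $(\tau_k,\tau_{k+1})$ contains an atom, or meets a core cell, with
the sign of $R_k$. Let $t_k$ be its witness. The endpoints of $R_k$ are nodes, so
$t_k\in R_k$. The $t_k$ are nondecreasing in $k$. The pairs $t_{k-1}<t_k$
therefore confirm, with disjoint intervals, every change point $k$ for which
$\tau_{k-1}$, $\tau_k$ and $\tau_{k+1}$ are defined.

An exposed index affects at most five nodes, and each node affects at most four
change points. Moreover, an index which affects a change point has its counter
raised. Hence
$$V_0(\fh_t,f)\le20\,\#\{j:\ j\mbox{ is exposed and $c_j$ is raised in round }t\}.$$
For a given $j$, this happens at most once for each integer $c\ge0$ with
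$A^2a^2+\eps^2c<u_j^2$. Since $Aa\ge\eps$, there are at most
$\eps^{-2}u_j^2\one\{u_j>Aa\}$ such integers. Given the data, round $t$ is
returned with probability at most $\max\{K_t,1\}/W$. This factor cancels the
denominator of the false discovery proportion. By (\ref{mgf}),
$$\E[\FDP_0]\le\frac1W\,\E\sum_tV_0(\fh_t,f)
\le\frac{20}W\sum_j\E\Big[\frac{u_j^2}{\eps^2}\one\{u_j>Aa\}\Big]
\le Ce^{-A^2\lambda/32} .$$
Here $C$ does not depend on $A$, and $\lambda\ge1+\ln(1/q)/r_1$. A large enough
$A=A(\ell)$ makes the bound at most $q$. Also $\FDP_r\le\FDP_0$.

{\em The error.} On a cell $J_j$ which is not replaced,
$|\fh-F|\le\delta_{j-1}+\delta_j+h_j^{-1/2}S_j$. Some $i$ with $|i-j|\le4$ has
$\kb_i>0$, and this implies $\kb_i\ge\gamma\max\{S_i,a\}$. By (\ref{nbr}),
$S_j\le C\kb_i$. It follows that $\|\fh-F\|^2\le C\sum_j\kb_j^2$.

Round $t$ raises at most $10(K_t+2)\le30\max\{K_t,1\}$ counters. Thus
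$\sum_jc_j\le30W$ at the start of the returned round. If $\eps^2c_j\ge A^2a^2$,
then $v_j^2\le2\eps^2c_j$. Otherwise $v_j^2\le2A^2a^2$, and $v_j>\gamma S_j$
implies $w_j\ge\gamma^2/(2A^2)$. Therefore
$\sum_jv_j^2\one\{v_j>\gamma S_j\}\le Ca^2W$, and (\ref{sumk}) completes the
proof.
\eop

\section{Data-adaptive pilots}\label{Adapt}

It remains to supply a pilot which is accurate and no rougher than $f$ in order
of magnitude. Thresholding whole wavelet levels, as in \cite{KPT}, is enough.

Sufficiently regular wavelets on the interval \cite{CDV} decompose $L_2[0,1]$
into orthogonal subspaces of $C^{\bar m}[0,1]$. These have projections $\Pi_k$,
$k\ge k_0$, and dimensions $n_k\asymp2^k$. For $m\le\bar m$, the sum
$\sum_k4^{km}\|\Pi_kg\|^2$ is equivalent to $\|g\|^2+\|g^{(m)}\|^2$. We take
$$F=\sum_{2^k\le N}\Pi_kY'\ \one\{\|\Pi_kY'\|>6\eps\sqrt{n_k}\} .$$

\pf[Proof of Theorem \ref{main}(a)]
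Put $r_0(\ell)=r_1$ for $\ell\ge3$. Use the estimator of Section \ref{Any} if
$r\ge r_1$, and that of Section \ref{Low} otherwise. The FDR bound follows from
(\ref{goal}).

For large $N$, every $f\in\Sigma(m,L)$ satisfies Assumption A. For $2^k\le N$,
let $\zeta_k=\|\Pi_kY'-\Pi_kf\|$. If $\zeta_k\le3\eps\sqrt{n_k}$, then, whether
or not the level is kept,
$\|\Pi_k(F-f)\|\le\min\{\|\Pi_kf\|,9\eps\sqrt{n_k}\}$. Otherwise
$\|\Pi_k(F-f)\|\le3\zeta_k$. By (\ref{disc}) and the chi-square tail bound,
$$\E\|\Pi_k(F-f)\|^2\le\min\{\|\Pi_kf\|^2,81\eps^2n_k\}+C\eps^2e^{-cn_k} .$$
For $2^k>N$, the error is $\|\Pi_kf\|$. Summing with the weights 1 and $4^{km}$
gives
$$\E\|F-f\|^2\le CN^{-2m/(2m+1)},\qquad \E\|F^{(m)}\|^2\le C .$$
Since $q\ge e^{-D}$, we have $\lambda\le1+D$, and so $a$ is bounded. Lemma
\ref{cells} and Jensen's inequality give $\E W\le Ca^{-2/(2m+1)}$. Hence
$a^2\E W\le C(\lambda/N)^{2m/(2m+1)}$. Finally,
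$\eps^2\ln(1/q)\le\eps^2D\le CN^{-2m/(2m+1)}$. Insert these bounds in
(\ref{goal}).
\eop

\pf[Proof of Corollary \ref{cor}]
By (\ref{count}), $V_r\ge1$ implies $\FDP_r\ge1/(K(f)+1)$. This gives (a).

For the upper bound in (b), (\ref{goal}) gives $\E V_r\le Cq\,\E W\le CqD$ on
$\Sigma(m,L)$. Take $q$ to be a small multiple of $\nu/D$. For the lower bound,
repeat the proof of Theorem \ref{main}(b) with $q=\nu/D$. If $p_1>1/2$, then
(\ref{EV}) gives, at some $f_\omega$,
$$\E V_r/\nu\ge c\lambda^{-1/(2m+1)}q^{-1/2}
\ge c\lambda^{-1/(2m+1)}e^{(\lambda-1)/2} .$$
This exceeds one for $\lambda\ge\lambda_0$ when $\lambda_0$ is large.
\eop

\section{Potential extensions}\label{Ext}

\begin{itemize}
\item For $\ell\ge3$, we have not determined the least range $r_0(\ell)$ for
which Theorem \ref{main}(a) holds.
\item Our constants are large. We have not found the exact asymptotic constant
in the MISE, and a practical version would need its thresholds calibrated.
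\item Step 1 of Section \ref{Any} is a nonconvex problem, and we make no claim
about its computational cost. For $\ell\le2$ and bounded $r$, Section \ref{Low}
avoids this step.
\item We treat one order $\ell$ at a time, with a regular design and known
$\sigma$. Normality is used to split the data. Other designs and error
distributions would need a substitute for this device.
\end{itemize}

\section{Summary}

In equispaced Gaussian regression, Theorem \ref{main} gives the order of the
MISE which must be paid for a prescribed false discovery rate of change points.
It applies for $m>\ell$, $r\ge r_0(\ell)$ and $e^{-D}\le q\le1/2$. The effect of
the constraint is to multiply the noise variance by a factor of order
$1+\ln(1/q)/(r+1)$. In particular, an adaptive estimator can keep the classical
rate $N^{-2m/(2m+1)}$ while, on average, at most five percent of its extrema, or
of its inflection points, lack a true counterpart in the adjoining regions.

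Lemma \ref{shadow} replaces the unknown function by one which has only true
features and whose distance from the pilot can be estimated. Theorems
\ref{anythm} and \ref{lowthm} use it to convert any smooth pilot into an
estimator with FDR control. The lower bound shows that no other method can
improve the order of the error.

\appendix

\section{Counting and matching}\label{AppA}

\pf[Proof of Lemma \ref{cells}]
Constants here depend on $m$. Let $\theta>0$ be small, and put
$H=\|F^{(m)}\|_{L_1}/a$. Call a dyadic interval $I$ {\em rough} if
$|I|^{m-1/2}\int_{I^*}|F^{(m)}|>\theta a$. At most
$\min\{1/t,\,3t^{m-1/2}H/\theta\}$ intervals of length $t$ are rough. Summing
over dyadic $t$, the number of rough intervals is at most $CH^{2/(2m+1)}$.

A cell other than $[0,1]$ has an inadmissible parent $I$. Each rough interval
is the parent of at most two cells. If $I$ is not rough, it lies in a maximal
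dyadic interval $Q$ which is not rough. Such a $Q$ is $[0,1]$ or the child of a
rough interval. It is therefore enough to show that the cells with parent in a
given $Q$ have bounded total weight.

By Taylor's theorem, there is a polynomial $\pi$ of degree less than $m-\ell$
with $|F^{(\ell)}-\pi|\le3^m\theta a|Q|^{-\ell-1/2}$ on $Q^*$. An inadmissible
$I\subset Q$ has $S(I)>a$, so
$$|F^{(\ell)}-\pi|\le3^m\theta\max_{I^*}|F^{(\ell)}|\quad\mbox{on }I^* .$$
For small $\theta$, inadmissibility then gives
$\max_{I^*}|\pi|\ge\frac32\min_{I^*}|\pi|$, and $\pi$ is not identically zero.
Since $\pi'/\pi=\sum_z1/(t-z)$, summed over the complex zeros, $\pi$ has a zero
$z$ within $C|I|$ of $I$. Put
$$\Phi_z(t)=t^{\ell+1/2}\max_{|\zeta-z|\le t}|\pi(\zeta)| .$$
By the equivalence of norms on polynomials of bounded degree, the maxima of
$|\pi|$ over $I^*$, over a child $J$ of $I$, and over the disk
$|\zeta-z|\le|I|$ are comparable. For small $\theta$, therefore, $S(J)$, $S(I)$
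and $\Phi_z(|I|)$ are comparable. Thus $\Phi_z(|I|)\ge ca$, and a cell with
parent $I$ has weight at most $Ca^2/\Phi_z(|I|)^2$.

There are fewer than $m$ zeros, and boundedly many $I$ for each zero and each
length. Since $\Phi_z(2t)\ge2\Phi_z(t)$, the total weight is bounded by a
geometric series.
\eop

\pf[Proof of Lemma \ref{match}]
Assume that $K=K(g)\ge1$. We use the hypothesis only for the finitely many $I$
which are unions of consecutive regions. Choose a finite set of points where
$f^{(\ell)}\ne0$ which exhibits at least $\min\{K(f;I),K\}$ sign changes in each
such $I$. A {\em gap} is a pair of consecutive points of this set with opposite
signs. The hypothesis remains true with $K(f;I)$ replaced by the number of gaps
in $I$.

For $k=1,\ldots,K$, consider the first gap which follows all the gaps already
used and does not start to the left of $U_k$. If it exists and lies in $U_k$, use
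it to confirm $k$. Otherwise reject $k$.

Let $k$ be rejected. Let $i\le k$ be the largest index such that all gaps used
before step $i$ start to the left of $U_i$. Put $I=U_i\cup\cdots\cup U_k$. Step
$i$ considers the first gap which does not start to the left of $I$. By the
maximality of $i$, each later step up to $k$ considers the immediate successor
of the last gap used. Since $k$ is rejected, every gap in $I$ has been used in
steps $i,\ldots,k$. Also $K(g;I)\ge k-i+1+r\,\partial(I)$. Hence at most $X(I)$
of the indices $i,\ldots,k$ are rejected.

Apply this to the last rejected index, then to the last one before $i$, and so
on. The rejected indices are covered by disjoint ranges $[i,k]$. A point lies in
at most two consecutive regions, and so in at most $2r+3$ of the sets $U_j$. It
therefore lies in at most $2r+3$ of the intervals $I$. Summing the $X(I)$ proves
the lemma.
\eop

\section{Proof of Lemma \ref{shadow}}\label{AppB}

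We first choose a large multiple $p\ge6\ell$ of six, and then a small $\gamma$.
Constants written $c$ or $C$ do not depend on $p$ or $\gamma$ until the last
step, while $C_p$ may depend on $p$. When working near a cell of length $h$ and
left end $s$, we rescale each function $g$ to $h^{1/2}g(s+ht)$. This preserves
$L_2$ norms. The cell then has length one, and $|F^{(\ell)}|\le S$ on it. By
(\ref{nbr}), the scalings for adjacent cells differ by bounded factors. Write
$d=f-F$.

{\em The projections.} Fix $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$ and
$\omega=1$ on $[1/4,3/4]$. Fix a nonzero $\phi\ge0$ in $C_c^\infty(1/4,3/4)$.
Divide each cell into $p$ equal {\em zones}, and let $\omega_Z$ and $\phi_Z$ be
the copies of $\omega$ and $\phi$ on the zone $Z$. Let $P_j$ project onto the
span of the $\omega_Z^{(\ell)}$ and the $\phi_Z^{(k)}$, $0\le k<\ell$, for
$Z\subset J_j$. Integration by parts gives
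\begin{equation}\label{tests}
\Big|\int\omega_Zd^{(\ell)}\Big|\le C_p\rho,\qquad
\Big|\int\phi_Zd^{(k)}\Big|\le C_p\rho\int\phi_Z\quad(k<\ell) .
\end{equation}

We draw two consequences. First, on a firm cell $|F^{(\ell)}|\ge S/2$, so
$|\int\omega_ZF^{(\ell)}|\ge S/(4p)$. For small $\gamma$, this exceeds $C_p\rho$.
Thus {\em every zone of a firm cell has an interior point where $f^{(\ell)}$ has
the sign of $F^{(\ell)}$.}

Second, suppose that $f^{(\ell)}$ does not change sign on a zone $Z$ of any cell.
Let $Z'$ be the middle half of $Z$. Then
$$\int_{Z'}|d^{(\ell)}|\le\Big|\int\omega_Zf^{(\ell)}\Big|+\frac Sp
\le\frac{2S}p+C_p\rho .$$
By (\ref{tests}), for each $k<\ell$ there is a point of $Z'$ where
$|d^{(k)}|\le C_p\rho$. Integrating successively for $k=\ell-1,\ldots,0$ gives
\begin{equation}\label{jet}
\max_{Z'}|d^{(k)}|\le2S/p+C_p\rho\qquad(k<\ell) .
\end{equation}

{\em Cut points.} We set $f^*=F$ on the core cells, so (i) holds. In every other
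cell, we choose a cut point $\xi$ and attach to it a polynomial $Q_\xi$ of degree
less than $\ell$.

If $f^{(\ell)}$ does not change sign on some zone in the middle third of the
cell, let $\xi$ be the midpoint of that zone. Let $Q_\xi$ be the Taylor polynomial
of $f$ at $\xi$, and call $\xi$ {\em tame}. Otherwise, let $\xi$ be the midpoint
of the cell. Let $Q_\xi$ be the Taylor polynomial of $F$, and call $\xi$ {\em
wild}. A node between a core cell and a cell outside the core is also a cut point,
and carries the Taylor polynomial of $F$.

The cut points divide the complement of the core into {\em segments}. A segment
meets at most two cells and covers at least a third of each. On a segment which
ends at 0 or 1, let $f^*$ be the polynomial attached to its other end.

On any other segment $(\alpha,\beta)$, we put
$$f^*(x)=Q_\alpha(x)+\int\frac{(x-t)_+^{\ell-1}}{(\ell-1)!}\,d\mu(t)$$
for a signed measure $\mu$ on $(\alpha,\beta)$. The derivatives of order less
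than $\ell$ join correctly at $\beta$ exactly when
$$\int\frac{(x-t)^{\ell-1}}{(\ell-1)!}\,d\mu(t)=Q_\beta(x)-Q_\alpha(x)
\quad\mbox{for all }x .$$
This condition prescribes the linear functional $\Lambda(\pi)=\int\pi\,d\mu$ on
the polynomials of degree less than $\ell$. If both $Q$'s are Taylor polynomials
of one function $g$, then $\Lambda(\pi)=\int_\alpha^\beta\pi g^{(\ell)}$. By
linearity, in every case
\begin{equation}\label{Lam}
\Big|\Lambda(\pi)-\int_\alpha^\beta\pi F^{(\ell)}\Big|
\le C\eta\max_{[\alpha,\beta]}|\pi| .
\end{equation}
Here $\eta$ is the largest of the $|d^{(k)}|$, $k<\ell$, at the tame ends, and
$\eta=0$ if there is no tame end.

{\em Signs.} Consider the functionals
$\pi\mapsto{\rm sgn}(f^{(\ell)}(t))\,\pi(t)$, for the $t\in(\alpha,\beta)$ which
are not nodes and have $f^{(\ell)}(t)\ne0$. Let $\cal C$ be the convex cone of
their finite nonnegative combinations, including zero. We claim that
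$\Lambda\in\cal C$. There are three cases.

{\em Both ends are tame.} Then $\Lambda$ is the integral of the generators
against $|f^{(\ell)}(t)|\,dt$. The mean of an integrable random vector in a finite
dimensional space lies in the convex hull of any set which carries its
distribution \cite{Richter}. Hence $\Lambda\in\cal C$.

{\em One end is wild.} The segment contains $p/6\ge\ell$ zones on each of which
$f^{(\ell)}$ changes sign. It therefore contains $\ell+1$ points, not nodes, with
alternating signs. The divided difference at these points has alternating
coefficients and annihilates our polynomials. Thus a strictly positive combination
of the $\ell+1$ generators is zero. These generators span the dual space, so
$\cal C$ is the whole dual space.

{\em One end is tame and the other borders the core.} The segment lies in a
neighbor of a core cell, and this neighbor is firm. Say that $F^{(\ell)}>0$ there.
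In each zone contained in the segment, choose a point where $f^{(\ell)}>0$. Every
point of the segment is within $2/p$ of a chosen point. If $\Lambda\notin\cal C$,
Farkas' lemma gives a polynomial $\pi$ which is nonnegative at the chosen points,
with $\max_{[\alpha,\beta]}|\pi|=1$ and $\Lambda(\pi)<0$. By the equivalence of
norms, $|\pi'|\le C$ on the segment and $\int_\alpha^\beta|\pi|\ge c$. In
particular, $\pi\ge-C/p$. Since $S/2\le F^{(\ell)}\le S$ and $\rho\le4\gamma S$,
(\ref{jet}) and (\ref{Lam}) give
$$\Lambda(\pi)\ge S\,(c/2-C/p-C_p\gamma) .$$
This is positive when $p$ is large and $\gamma$ is small, a contradiction.

By Carath\'eodory's theorem for cones, $\Lambda$ is a nonnegative combination of
at most $\ell$ generators. We take the corresponding atomic measure for $\mu$.
Each cell meets at most two segments, so (ii) holds.

{\em Size.} The constants may now depend on $p$ and $\gamma$, which have been
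fixed. For $x$ in the segment, let $\pi_x$ be the Lagrange interpolant of
$t\mapsto(x-t)_+^{\ell-1}/(\ell-1)!$ at the atoms of $\mu$. Its Newton
coefficients are divided differences of order at most $\ell-1$. They are bounded
by a constant, wherever the atoms lie. Hence $\pi_x$ is bounded, and by
(\ref{Lam}),
$$|f^*(x)-Q_\alpha(x)|=|\Lambda(\pi_x)|
\le C\Big(\eta+\max_{[\alpha,\beta]}|F^{(\ell)}|\Big) .$$
Taylor's theorem gives the same bound for $|Q_\alpha-F|$, and for $|f^*-F|$ on the
segments which end at 0 or 1. We use (\ref{jet}) and undo the scaling. On a cell
$J_j$ outside the core, this gives
$$|f^*-F|\le Ch_j^{-1/2}\sum_{|i-j|\le1}(S_i+\rho_i) .$$
Some cell $J_k$ with $|k-j|\le1$ is not firm, and for it $a+S_k\le C\kappa_k$. By
(\ref{nbr}), $S_i\le C\kappa_k$ for $|i-j|\le1$. Finally,
$\rho_i\le\kappa_i+S_i$ for every $i$. Since $f^*$ is continuous at the nodes,
this proves (iii).
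\eop

\end{document}
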